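# Warmup–Stable–Decay Is Optimal Exactly up to Spectral Exponent 3/2: Unconstrained Optimal Control of Small-Batch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal control calculations predict that hard power-law regression tasks are best trained with a warmup–stable–decay (WSD) learning rate schedule. These calculations use an approximate loss and impose a ceiling on the learning rate. We study the problem without either simplification, minimizing the exact expected loss of SGD with Gaussian features over all real schedules at a fixed batch size. The optimal loss is governed by one finite mean learning rate, which is independent of the horizon, the target and the label noise. A new phase boundary appears at spectral exponent $b=3/2$. If $b\le 3/2$ and the batch is small compared with the effective rank, WSD is asymptotically optimal among all schedules. We give an explicit schedule that is optimal to second order, and show that optimal runs have a mid-training loss that diverges with the horizon. If $b>3/2$, WSD is suboptimal at every batch size. It loses a constant factor to repeated WSD cycles separated by single long steps, and we find the order of the gain. The lower bounds follow from an entropy inequality for one step of SGD.

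## 1 Introduction

A training run with a known budget needs a learning rate for every step. A common choice is WSD [1], which holds the rate high for most of the run and anneals it near the end. It is natural to ask whether any other sequence of rates can do better.

Bordelon and Mori [2] posed this as an optimal control problem for a power-law random feature model. They found polynomial decay on easy tasks and a plateau followed by a short decay on hard tasks. Their derivation treats the gradient noise as constant and imposes a ceiling on the rate, which they expect the exact dynamics to enforce automatically.

Both steps are delicate in the hard phase. The plateau sits at the ceiling, so the ceiling largely determines the answer. Near the stability threshold, the gradient noise also becomes arbitrarily large. We therefore return to the exact problem and prove the following.

- **The optimal mean learning rate transfers.** It converges to a finite number $\eta_\dagger$ that depends only on the spectrum and the batch size, and it determines the leading constant of the optimal loss (Theorem 1).
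- **For $b\le3/2$ and small batches, WSD is optimal.** No ceiling has to be imposed. We find the first two terms of the optimal loss and a schedule that attains them (Theorem 2).
- **For $b>3/2$, WSD is never optimal.** A cyclic schedule beats every schedule that rises and then falls, even at batch size one. We prove matching bounds on the gain (Theorem 3).

### 1.1 Related Works

The closest works are [2] and the concurrent paper of Li et al. [3]. The latter minimizes, under a ceiling, a functional that matches the loss up to constant factors, and proves convergence rates for SGD. Wang and Mahoney [4] solve a related capped problem with the Cauchy–Schwarz inequality. Many schedule shapes share the optimal exponent [2, 3], so estimates up to constants cannot decide which shape is best. To our knowledge, the leading constant of the unconstrained problem was not known.

The stability threshold for a constant rate is well understood [5, 6], and normalized SGD can settle at it [7]. Steps beyond the threshold accelerate deterministic gradient descent [8–11], and also help stochastic methods when the noise is small [12]. Our cycles borrow the occasional unstable step from this literature, but operate with gradient noise of full strength.

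Our entropy weights each mode by the product of the left and right Perron vectors, as in the spectral radius inequality of Friedland and Karlin [13]. The final Cauchy–Schwarz step in our lower bound is a discrete form of the conservation law in [2].

## 2 Model and Exact Loss Dynamics

### 2.1 Power-Law Features

We use the model of [2] at infinite width. The features $\psi_k$ are independent centered Gaussians with variances $\lambda_k$. The label is $w^*\cdot\psi+\sigma z$, with $z\sim\mathcal N(0,1)$ and $\sigma>0$. We take

$$
\lambda_k=\Big(1+\frac{k-1}{k_0}\Big)^{-b},\qquad \lambda_k(w_k^*)^2=k^{-a},\qquad 1<a<b,\quad k_0\ge1 .
$$

The condition $a<b$ defines the hard phase, and $k_0=1$ gives $\lambda_k=k^{-b}$. The parameter $k_0$ lets us vary the **effective rank** $r=\sum_k\lambda_k$ at fixed $b$, since $\frac{k_0}{b-1}\le r\le1+\frac{k_0}{b-1}$. We write

$$
\zeta=\frac{a-1}{b},\qquad \rho=1-\frac1{2b},\qquad F(u)=\sum_kk^{-a}e^{-2\lambda_ku},\qquad K(u)=\sum_k\lambda_k^2e^{-2\lambda_ku}.
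$$

Here $F(u)$ is the excess loss of gradient flow at time $u$. As $u\to\infty$, $F$ and $K$ are asymptotic to positive multiples of $u^{-\zeta}$ and $u^{-2\rho}$.

### 2.2 Loss Recurrence and Stability

Online SGD on the square loss starts from $w_0=0$, with batch size $m$ and predetermined rates $\eta_0,\dots,\eta_{T-1}$. By [2, Theorem 1], the mode errors $c_{t,k}=\mathbb E(w_{t,k}-w_k^*)^2$ and the expected loss $L_t$ obey

$$
c_{t+1,k}=q_k(\eta_t)\,c_{t,k}+\frac{\eta_t^2}{m}\lambda_kL_t,\qquad L_t=\sigma^2+\mathcal E_t,\qquad \mathcal E_t=\sum_k\lambda_kc_{t,k},\tag{1}
$$

where $q_k(\eta)=1-2\eta\lambda_k+\frac{m+1}{m}\eta^2\lambda_k^2>0$. Replacing a negative rate by its absolute value lowers the loss, so we take all rates to be nonnegative.

The stability threshold $\eta_c$ for constant rates is the unique solution in $(0,\frac{2m}{m+1})$ of $\sum_k\pi_k=1$, where

$$
\pi_k=\frac{\eta_c\lambda_k\beta_k}{2m},\qquad \beta_k=\Big(1-\frac{m+1}{2m}\eta_c\lambda_k\Big)^{-1}.
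$$

We also set $\gamma=\sum_k\pi_k\beta_k\ge1$.

Call a finite schedule a **stable cycle** if repeating it forever, from $c_0=0$ with $\sigma=1$, keeps $L_t$ bounded. Let $\eta_\dagger$ be the supremum of the mean rates of stable cycles. It depends only on the spectrum and $m$.

## 3 Optimal Control without a Ceiling

Let $\mathcal E_T^\star$ be the minimum of $\mathcal E_T$ over all schedules. Let $\mathcal E_T^{\rm uni}$ be the infimum over **unimodal** schedules, which are nondecreasing and then nonincreasing. This class contains WSD, cosine and polynomial decay, with any warmup and any peak. As in [2], we use the name WSD even when there is no warmup.

**Theorem 1 (Optimal Mean Learning Rate).** *For every $b>1$, $k_0\ge1$ and $m\ge1$, we have $\eta_c\le\eta_\dagger<\infty$. On every hard task, as $T\to\infty$,*

$$
\mathcal E_T^\star=(1+o(1))\,F(\eta_\dagger T),\qquad \mathcal E_T^{\rm uni}=(1+o(1))\,F(\eta_cT).
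$$

*The mean rate of any optimal schedule tends to $\eta_\dagger$.*

The value $F(\eta_cT)$ is approached by a plateau followed by a short decay. The best WSD schedule therefore loses exactly the factor $(\eta_\dagger/\eta_c)^\zeta$ in the limit. It remains to decide when $\eta_\dagger=\eta_c$.

### 3.1 Slowly decaying spectra

**Theorem 2 (Optimality of WSD).** *There is an absolute constant $C_*$ such that, if $b\le3/2$ and $r\ge C_*m$, then $\eta_\dagger=\eta_c$. More precisely, put $X=\eta_cT$ and*

$$
\omega_T=2b\sigma\sqrt{\frac{\eta_cXK(X)}{m\gamma\zeta F(X)}}=\Theta\big(T^{-\frac{b-a}{2b}}\big).
$$

*Then*

$$
\mathcal E_T^\star=F(X)\big[1+(2\zeta+o(1))\,\omega_T\big].\tag{2}
$$

*This expansion is attained by the decreasing schedule defined backward in time by*

$$
\frac{\eta_c}{\eta_t}=1+\frac{\omega_T}{2b}\Big(\frac{X}{1+\sum_{s>t}\eta_s}\Big)^{\rho}.\tag{3}
$$

*Any optimal schedule satisfies $\frac1T\sum_t|\eta_t-\eta_c|\to0$, and has $L_t=\Omega(T^{(b-a)/(2b)})$ on at least half of its steps.*

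**Interpretation.** Near the end of training, the second term of (3) dominates and gives the decay law of [2]. The two terms balance when a fraction $T^{-(b-a)/(2b-1)}$ of training remains, which confirms the annealing fraction predicted there. The plateau is different. It slopes gently, just below $\eta_c$, and its loss is far above the noise floor. An optimal run tolerates a diverging intermediate loss to gain a little more integrated learning rate.

The lower bound uses the entropy of the mode errors,

$$
\Psi_t=\frac1{4m}\sum_k\beta_k^2\log\frac{c_{t,k}}{c_{0,k}} .
$$

Under the hypotheses of Theorem 2, a step of any size satisfies

$$
\Psi_{t+1}-\Psi_t\ \ge\ \gamma\Big(\frac{\eta_t}{\eta_c}-1\Big).\tag{4}
$$

An optimal run has $\Psi_T=O(T^{1/b})$ as an upper bound. Summing (4) then limits its mean rate to $\eta_c+o(1)$.

### 3.2 Rapidly decaying spectra

Throughout, $\lesssim$ and $\asymp$ hide positive constants that depend only on $(b,m)$.

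**Theorem 3 (Cycles Beat WSD).** *If $b>3/2$, then for every $m\ge1$ and $k_0\ge1$,*

$$
\frac{\eta_\dagger}{\eta_c}-1\ \asymp\ r^{-\frac{b-1}{2b-3}} .
$$

*In particular, $\lim_T\mathcal E_T^{\rm uni}/\mathcal E_T^\star>1$. Moreover, there are $h_0,r_0>0$, depending only on $(b,m)$, such that for $r\ge r_0$, schedules whose rates stay below $h_0r^{1/(2b-3)}$ have $\mathcal E_T\ge(1-o(1))F(\eta_cT)$.*

**Interpretation.** Our cycle consists of one long step, a warmup, a plateau, and a decay that mirrors the warmup. A cycle of integrated rate $Y$ can absorb a long step of order $Y^{1-1/(2b)}/\sqrt r$. Its remaining steps give up an integrated rate of order $Y^{1/b}$ compared with running at $\eta_c$. The first exponent exceeds the second exactly when $b>3/2$.

At large effective rank, the gain requires steps far above $2/\lambda_1$, so the usual ceiling hides it completely. The gain is small in that regime, but it can be arbitrarily large for steep spectra.

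**Proposition 4 (Steep Spectra).** *For $\lambda_k=k^{-b}$ with $b\ge5$ and any $m$, $\eta_\dagger$ is at least an absolute constant times $2^b/b$, whereas $\eta_c<2$.*

### 3.3 Comparison with the capped problem

| | Capped approximation [2, 3] | Exact, $b\le3/2$ and $r\ge C_*m$ | Exact, $b>3/2$ |
|---|---|---|---|
| Loss exponent | $\zeta$ | $\zeta$ | $\zeta$ |
| Limiting mean rate | imposed ceiling | $\eta_c$ | $\eta_\dagger>\eta_c$ |
| Optimum approached by | flat plateau and decay | sloping plateau and decay | cycles and decay |
| WSD optimal | yes | yes | no |

Thus, when $r\ge C_*m$, WSD is asymptotically optimal if and only if $b\le3/2$.

## 4 Conclusions

In the hard phase, the optimal mean learning rate transfers across horizons and tasks. Whether a plateau can realize it depends on the spectrum. For slowly decaying spectra and small batches, an entropy inequality does the work of the usual ceiling and proves WSD optimal. For $b>3/2$, repeated annealing makes long steps profitable.

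**Limitations and Future Directions.** The results concern the expected loss, Gaussian features, infinite width, a fixed batch size and predetermined schedules. The gain from cycles is a constant factor and does not change the exponent. Our constant $C_*$ is large. For the unshifted spectrum $k^{-b}$, Theorem 2 therefore applies only when $b$ is close to 1, while Theorems 1 and 3 need no such restriction. We do not locate the largest batch size at which WSD remains optimal for $b\le3/2$, and we have no closed form for $\eta_\dagger$ when $b>3/2$.

## Appendix A. Bounds for arbitrary schedules

**Notation.** The symbols $O,o,\Theta,\Omega,\sim$ refer to limits with all model parameters fixed. For a schedule, set

$$
\tau_t=\sum_{s<t}\eta_s,\quad \chi_t=\sum_{s\ge t}\eta_s,\quad \chi=\chi_0,\quad V=\sum_t\eta_t^2,\quad Q=\frac1m\sum_t\eta_t^2L_t\ge\frac{\sigma^2V}{m}.
$$

From $\pi_1\le1$ and $\sum_k\pi_k=1$ we get

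$$
1\le\beta_k\le\beta_1\le m+2,\qquad \eta_c<2,\qquad \frac{2m}{\beta_1r}\le\eta_c\le\frac{2m}{r}.\tag{5}
$$

For $u\ge0$, let $S_u=\{k:\lambda_k\le\frac1{4(1+u)}\}$. Comparison with integrals gives, for $j=1,2$,

$$
\sum_{k\in S_u}\lambda_k^j\asymp r(1+u)^{1/b-j},\qquad \sum_k\lambda_k^2e^{-2\lambda_ku/\beta_k}\lesssim r(1+u)^{-2\rho}.\tag{6}
$$

It also gives $-F'(u)\sim\zeta F(u)/u$, $F''(u)=O(u^{-\zeta-2})$ and $K''(u)=O(u^{-2\rho-2})$.

We will often use the following observation. If a set of steps has total rate at most $u$ and $k\in S_u$, then $1-2\eta_t\lambda_k\le q_k(\eta_t)\le1$ on those steps. Any product of these factors therefore lies in $[\frac12,1]$.

Unrolling (1) gives

$$
\mathcal E_T=B+\frac1m\sum_t\eta_t^2L_tK_t,\qquad B=\sum_kk^{-a}\prod_tq_k(\eta_t),\qquad K_t=\sum_k\lambda_k^2\prod_{s>t}q_k(\eta_s).\tag{7}
$$

**Lemma 1.** *Every schedule satisfies*

$$
\mathcal E_T\gtrsim rQ(1+\chi)^{-2\rho},\qquad \mathcal E_T=\Omega\big((1+\chi)^{-\zeta}\big),
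$$

$$
B\ge F(\chi)-VF''(\chi),\qquad K_t\ge K(\chi_{t+1})-VK''(\chi_{t+1}).
$$

*Proof.* For the first line, keep only the modes in $S_\chi$ in (7). The second line follows from

$$
\prod_{s\ge t}q_k(\eta_s)\ge e^{-2\lambda_k\chi_t}(1-4V\lambda_k^2).
$$

This is trivial if $4V\lambda_k^2\ge1$. Otherwise each $v=\eta_s\lambda_k$ is below $1/2$, and $q_k(\eta_s)\ge(1-v)^2\ge e^{-2v-2v^2}$. ∎

Since $V\ge\chi^2/T$, the loss tends to infinity with $\chi$ at fixed $T$. Optimal schedules therefore exist.

Let $n_t$ denote the solution of (1) with $n_0=0$ and $\sigma=1$. By positivity and linearity, $\sigma^2n_t\le c_t$.

**Lemma 2 (A schedule that ends with small loss can be repeated).** *For every schedule and initial state,*

$$
c_{t,k}\le e^{-2\lambda_k\tau_t}c_{0,k}+(\sigma^2+3m\mathcal E_0)\,n_{t,k}.\tag{8}
$$

*There is $\epsilon_*>0$, depending only on $(b,m)$, such that every schedule with $\chi\ge1$ and $\lambda\cdot n_T\le\epsilon_*$ is a stable cycle.*

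*Proof.* We have

$$
q_k(\eta)\le e^{-2\eta\lambda_k}+2\eta^2\lambda_k^2.\tag{9}
$$

Put $\hat c_{t,k}=e^{-2\lambda_k\tau_t}c_{0,k}$, so that $\lambda\cdot\hat c_t\le\mathcal E_0$. By (9),

$$
q_k(\eta_t)\hat c_{t,k}+\frac{\eta_t^2}{m}\lambda_k(\sigma^2+\lambda\cdot\hat c_t)\le\hat c_{t+1,k}+\frac{\eta_t^2}{m}\lambda_k(\sigma^2+3m\mathcal E_0).
$$

Induction on $t$ gives (8).

Now repeat the schedule from zero with $\sigma=1$, and let $c^{(j)}$ be the state after $j$ periods. Suppose that $\lambda\cdot c^{(i)}\le1/(3m)$ for all $i\le j$. Iterating (8) gives $c_k^{(j+1)}\le2n_{T,k}/(1-e^{-2\lambda_k\chi})$, and hence

$$
\lambda\cdot c^{(j+1)}\le2\lambda\cdot n_T+\frac1\chi\sum_kn_{T,k}.
$$

For $k\notin S_\chi$ we have $1/\chi\le8\lambda_k$. For $k\in S_\chi$ we have $\frac12\lambda_kQ\le n_{T,k}\le\lambda_kQ$, with $Q$ computed along $n_t$. By (6), the last display is $\lesssim\lambda\cdot n_T$. The induction closes if $\epsilon_*$ is small, and (8) bounds the loss inside each period. ∎

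**Lemma 3 (Long steps are rare).** *If $rH^2$ exceeds a constant depending only on $(b,m)$, every stable cycle satisfies*

$$
\sum_{t:\,\eta_t\ge H}\eta_t\lesssim\chi H(rH^2)^{-1/(2\rho)}.
$$

*Consequently $\eta_\dagger\lesssim1$.*

*Proof.* Suppose a period contains $J\ge1$ steps of size at least $H$. Let $t<t'$ be consecutive such steps in the repeated schedule, with total rate $u$ strictly between them. The modes in $S_u$ give

$$
L_{t'}\gtrsim rH^2(1+u)^{-2\rho}L_t .
$$

The product of these $J$ factors over a period, including the implicit constants, is at most one. Otherwise the loss would grow geometrically. The arithmetic–geometric mean inequality gives $1+\chi/J\gtrsim(rH^2)^{1/(2\rho)}$, so $J\lesssim\chi(rH^2)^{-1/(2\rho)}$.

Apply this bound at each level $2^iH$, multiply by $2^{i+1}H$, and sum over $i\ge0$. The series converges because $\rho<1$, which proves the first claim.

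Since $r\ge1$, we can choose $H\asymp1$ so that the steps of size at least $H$ carry at most $\chi/2$. The mean rate is then at most $2H$. ∎

Call a sequence of schedules **efficient** if $\mathcal E_T=O(T^{-\zeta})$. For such a sequence, Lemma 1 gives $\chi=\Omega(T)$. By Lemma 2, the schedule is a stable cycle for large $T$. Lemmas 1 and 3 then give

$$
\chi\le\eta_\dagger T,\qquad \chi=\Theta(T),\qquad V,Q=O(T^{2-a/b}),\qquad B\ge\big(1-O(T^{-a/b})\big)F(\chi).\tag{10}
$$

## Appendix B. The optimal mean learning rate

### B.1 Dynamics below the threshold

Suppose $\eta_t=\eta_c/(1+\delta_t)$ with $\delta_t\ge0$. Put $y_{t,k}=\lambda_kc_{t,k}/\pi_k$, so that $\mathcal E_t=\sum_k\pi_ky_{t,k}$. A direct calculation gives

$$
1-q_k(\eta_t)=2\eta_t\lambda_k\frac{\delta_t+1/\beta_k}{1+\delta_t}\in\Big[\frac{2\eta_t\lambda_k}{\beta_k},\,2\eta_t\lambda_k\Big],\tag{11}
$$

$$
y_{t+1,k}=q_k(\eta_t)\,y_{t,k}+\big(1-q_k(\eta_t)\big)\frac{L_t}{1+\beta_k\delta_t}.
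$$

Thus $y_{t,k}$ is a convex combination of $y_{0,k}$ and the earlier inputs $L_s/(1+\beta_k\delta_s)$.

In particular, suppose all rates are at most $\theta\eta_c$ with $\theta<1$. Then $\mathcal E_t\le\mathcal E_0+\theta\max_{s<t}L_s$, so

$$
L_t\le L_0/(1-\theta).\tag{12}
$$

Constant rates below $\eta_c$ are therefore stable, and $\eta_\dagger\ge\eta_c$.

**Lemma 4.** *Let $\phi_{s,k}\ge0$ for $s\le t$, and suppose $L_s/(1+\beta_k\delta_s)\le\phi_{s,k}$ for $s<t$. Then $\mathcal E_t\le\sum_k\pi_k\phi_{t,k}+I_t+R_t$, where*

$$
I_t=\sum_k\pi_k(y_{0,k}-\phi_{t,k})_+\,e^{-2\lambda_k\tau_t/\beta_k},\qquad R_t\lesssim\sum_{s<t}\frac{\eta_s\,\sup_k(\phi_{s,k}-\phi_{t,k})_+}{(1+\tau_t-\tau_s)^{2\rho}}.
$$

*Proof.* Subtract $\phi_{t,k}$ from the convex combination. By (11), the weight of $y_{0,k}$ is at most $e^{-2\lambda_k\tau_t/\beta_k}$. The weight of input $s$ is at most $2\eta_s\lambda_ke^{-2\lambda_k(\tau_t-\tau_{s+1})/\beta_k}$. Sum against $\pi_k\lesssim\lambda_k/r$, and use (6) and $\eta_s<2$. ∎

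### B.2 Proof of Theorem 1

**Upper bounds.** Fix a stable cycle with mean rate $\bar\eta>0$, and let $N=\lfloor T/\log T\rfloor$. Repeat the cycle for $T-N$ steps. Then set

$$
\eta_{T-j}=\frac{\eta_c}{2}(j/N)^{2b-1},\qquad 1\le j\le N.
$$

By (8) and (12), $L_t=O(1)$ throughout. By (9),

$$
c_{t+1,k}\le e^{-2\eta_t\lambda_k}c_{t,k}+3\eta_t^2\lambda_kL_t,
$$

and therefore

$$
\mathcal E_T\le F(\chi)+O\Big(\sum_t\eta_t^2(1+\chi_{t+1})^{-2\rho}\Big).
$$

Each summand is $O(N^{-2\rho})$. Before the decay, this holds because $\chi_{t+1}=\Omega(N)$. At $t=T-j$, it holds because $1+\chi_{t+1}=\Omega(N(j/N)^{2b})$ and $4b\rho=4b-2$.

Since $2\rho-1>\zeta$, the sum is $o(T^{-\zeta})$. Hence $\mathcal E_T\le(1+o(1))F(\bar\eta T)$. Letting $\bar\eta\uparrow\eta_\dagger$ bounds $\mathcal E_T^\star$. Using constant cycles with $\bar\eta\uparrow\eta_c$ bounds $\mathcal E_T^{\rm uni}$.

**Lower bound for all schedules.** Optimal schedules are efficient, so (10) gives

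$$
\mathcal E_T^\star\ge(1-o(1))F(\chi)\ge(1-o(1))F(\eta_\dagger T).
$$

Comparison with the upper bound also gives $\chi/T\to\eta_\dagger$.

**Lower bound for unimodal schedules.** It suffices to consider an efficient sequence. Fix $\eta'\in(\eta_c,\frac{2m}{m+1})$. By the definition of $\eta_c$, there is $\mu>1$ with

$$
\sum_k\frac{\eta'^2\lambda_k^2}{m(\mu-q_k(\eta'))}=1.
$$

Put $h_k=\lambda_k/(\mu-q_k(\eta'))$. The symmetric matrix $M(\eta)=\operatorname{diag}(q_k(\eta))+\frac{\eta^2}{m}\lambda\lambda^\top$ satisfies $M(\eta')h=\mu h$. The entries of $(M(\eta)-I)/\eta$ increase with $\eta$, so $M(\eta)h\ge\mu h$ for all $\eta\ge\eta'$.

By unimodality, the steps with $\eta_t\ge\eta'$ form an interval, say of length $\ell$. After its first step, label noise makes $h\cdot c_t$ at least a positive constant. Each later step multiplies $h\cdot c_t$ by at least $\mu$. Since $h_k\le\lambda_k/(\mu-1)$, we get $Q=\Omega(\mu^\ell)$ whenever $\ell\ge1$.

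By (10), $\ell=O(\log T)$, and the interval has total rate at most $\sqrt{\ell V}=o(T)$. Thus $\chi\le\eta'T+o(T)$. Apply the last bound of (10) and let $\eta'\downarrow\eta_c$. ∎

## Appendix C. The entropy inequality

For fixed $t$, we have $\log(c_{t,k}/c_{0,k})=O(\lambda_k)$ as $k\to\infty$, because $c_{0,k}\to\infty$. The series defining $\Psi_t$ therefore converges absolutely.

**Lemma 5.** *Efficient schedules satisfy $\max(\Psi_T,0)=O(T^{1/b})$.*

*Proof.* Write $S_\chi=\{k>N\}$, where $N=\Theta(T^{1/b})$. The weights $\beta_k^2$ are bounded, so it suffices to bound the positive parts of the logarithms.

For $k\le N$, use $\log(c_{T,k}/c_{0,k})\le c_{T,k}/c_{0,k}\le N^a\lambda_kc_{T,k}$. These bounds sum to at most $N^a\mathcal E_T=O(N)$.

For $k>N$, we have $c_{T,k}\le c_{0,k}+\lambda_kQ$, so the logarithm is at most $Q\lambda_k^2k^a$. By (10), these bounds sum to $O(QN^{1+a-2b})=O(N)$. ∎

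**Lemma 6.** *There is an absolute constant $C_*$ such that the following holds when $r\ge C_*m$. Put $x=\eta_t/\eta_c$, $\nu=\sigma^2/L_t$ and $x_0=48^2$. Then $\gamma\le2$, and:*

1. *If $0\le x\le x_0$, then with $J(x)=x[1-(x-1)(\gamma-1)]\ge0$,*
$$
\Psi_{t+1}-\Psi_t\ge\gamma(x-1)+\tfrac12(x\log x-x+1)+J(x)\,\nu .
$$
2. *If $x\ge x_0$, then $\Psi_{t+1}-\Psi_t\ge0$. This improves to $\Psi_{t+1}-\Psi_t\ge3x$ if $b\le3/2$. The same improvement holds if $b>3/2$ and $\eta_t\le h_0r^{1/(2b-3)}$, where $h_0>0$ depends only on $(b,m)$.*

*Proof.* Write $\eta=\eta_t$, $q_k=q_k(\eta)$, and

$$
g_k=\frac{\beta_k^2}{4m},\qquad A_k=\frac{\eta^2\lambda_k^2}{m},\qquad p_k=\frac{\lambda_kc_{t,k}}{L_t}.
$$

Then $\sum_kp_k=1-\nu$, and (1) gives

$$
\Psi_{t+1}-\Psi_t=\sum_kg_k\log\Big(q_k+\frac{A_k}{p_k}\Big).\tag{13}
$$

By (5), $\beta_1\le(1-2/C_*)^{-1}$. We may therefore assume that $\beta_1-1$ is below any prescribed absolute constant. In particular, $\gamma\le2$, $\eta_c\ge m/r$ and $\frac1{4m}\le g_k\le\frac1{2m}$.

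**Moderate steps.** The case $x=0$ is immediate. For $0<x\le x_0$, put $z_k=1-(x-1)(\beta_k-1)$, which is close to one. Then

$$
\theta_k:=1-q_k=\frac{2\eta\lambda_kz_k}{\beta_k}\in(0,1),\qquad j_k:=g_k\theta_k=x\pi_kz_k,\qquad \frac{A_k}{\theta_k}=\frac{j_k}{z_k^2},
$$

and $\sum_kj_k=J(x)$. Concavity of the logarithm gives

$$
\log\Big(q_k+\frac{A_k}{p_k}\Big)\ge\theta_k\log\frac{A_k}{\theta_kp_k}.
$$

The log-sum inequality gives $\sum_kj_k\log(j_k/p_k)\ge J\log\frac{J}{1-\nu}$. Substituting both into (13),

$$
\Psi_{t+1}-\Psi_t\ge G(x)+J(x)\nu,\qquad G(x)=J\log J-2x\sum_k\pi_kz_k\log z_k .
$$

Here $G(1)=0$ and $G'(1)=(2-\gamma)+2(\gamma-1)=\gamma$. Also,

$$
G''=\frac{(J')^2}{J}+J''(1+\log J)-2\Big(x\sum_k\pi_kz_k\log z_k\Big)''.
$$

The $z_k$ are affine in $x$, with slopes at most $\beta_1-1$ in absolute value. Hence $xG''(x)\to1$ as $\beta_1\to1$, uniformly over $x\in(0,x_0]$ and over spectra. For large $C_*$ we have $G''\ge1/(2x)$. Integrating twice from $x=1$ proves part 1.

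**Long steps.** We first show that

$$
\log\Big(q_k+\frac{A_k}{p_k}\Big)\ge\log\Big(1+\frac{A_k}{2p_k}\Big)-24mp_k.\tag{14}
$$

Let $v=\eta\lambda_k$, so that $q_k\ge1-2v$. If $v\ge4mp_k$, then $A_k/(2p_k)\ge2v$ and (14) follows.

Otherwise $A_k/(2p_k)\le8mp_k$, and it suffices to bound the left side of (14) below by $-16mp_k$. If $v\le1/4$, use $\log q_k\ge-4v$. If $v>1/4$, use $\log(A_k/p_k)\ge-\log(16mp_k)$. This proves (14).

Since $\log(1+y)\ge\frac23\min(1,y)$ for $y\ge0$, we obtain

$$
\Psi_{t+1}-\Psi_t\ge\frac1{6m}\sum_k\min\Big(1,\frac{A_k}{2p_k}\Big)-12.\tag{15}
$$

Put $u=(m/r)x^{3/2}$. The arithmetic–geometric mean inequality gives

$$
\min\Big(1,\frac{A_k}{2p_k}\Big)+24mx\,p_k\ge\min\big(1,\eta\lambda_k\sqrt{48x}\big)\ge\min(1,u\lambda_k).
$$

Let $d(u)=\sum_k\min(1,u\lambda_k)$. If $d(u)\ge48mx$, then the right side of (15) is at least $4x-12\ge3x$. It remains to check this condition.

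If $u\le1$, then $d(u)=mx^{3/2}\ge48mx$. This case includes $x=x_0$ when $C_*\ge48^3$. The right side of (15) is nondecreasing in $\eta$, so it is nonnegative for every $x\ge x_0$.

If $u>1$, comparison with an integral gives

$$
d(u)\ge\frac{k_0}{b-1}u^{1/b}\ge\frac rb\,u^{1/b}.
$$

For $b\le3/2$, this is at least $\frac23ru^{2/3}=\frac23(r/m)^{1/3}mx$, which suffices when $C_*\ge72^3$. For $b>3/2$, it is at least $48mx$ whenever $x$ is below a small multiple of $r^{(2b-2)/(2b-3)}$. Since $\eta_c\asymp1/r$, this is the stated range of $\eta$. ∎

## Appendix D. Proof of Theorem 2

Write $\omega=\omega_T$. Its definition reads

$$
\frac{4b^2\sigma^2\eta_cXK(X)}{m\gamma}=\zeta F(X)\,\omega^2.\tag{16}
$$

Since $a+b>2$, we have $T^{1/b-1}=o(\omega)$. Since $b\le3/2<3a$, we have $T^{-a/b}=o(\omega)$.

### D.1 The explicit schedule

In (3), $\delta_t=\frac{\omega}{2b}\big(X/(1+\chi_{t+1})\big)^\rho$. The identity $X-\chi=\sum_t\eta_t\delta_t$, together with $\chi\le X$, first gives $X-\chi=O(\omega X)$. Evaluating the Riemann sum then gives $X-\chi\sim\omega X$.

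Fix $\epsilon>0$, and put $u_t=1/\delta_t$ and $\kappa=(1+\epsilon)\sigma^2/\gamma$. We claim that for large $T$,

$$
L_t\le\kappa(u_t+\beta_1)\qquad(0\le t<T).\tag{17}
$$

Assume this holds before time $t$, and apply Lemma 4 with

$$
\phi_{s,k}=\kappa\,\frac{u_s(u_s+\beta_1)}{u_s+\beta_k}.
$$

The main term leaves a margin, because

$$
\kappa(u_t+\beta_1)-\sum_k\pi_k\phi_{t,k}=\kappa\sum_k\pi_k\beta_k\frac{u_t+\beta_1}{u_t+\beta_k}\ge(1+\epsilon)\sigma^2.
$$

At each $t$, either $\tau_t\ge\chi/2$ or $\inf_k\phi_{t,k}=\Omega(1/\omega)$. Since $\sum_k\pi_ky_{0,k}<\infty$, dominated convergence gives $I_t=o(1)$ uniformly in $t$.

The function $\phi_{s,k}$ is Lipschitz in $u_s$, uniformly in $k$. The rates decrease and $y\mapsto y^\rho$ is subadditive, so

$$
0\le u_s-u_t\le\frac{2b}{\omega}\Big(\frac{\tau_t-\tau_s}{X}\Big)^\rho.
$$

Thus $R_t=O(\omega^{-1}X^{1-2\rho})=o(1)$, again uniformly. For large $T$ we have $I_t+R_t\le\epsilon\sigma^2$, which proves (17) by induction.

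We now evaluate (7). From (11) and $\beta_k=1+O(\lambda_k)$,

$$
B\le\sum_kk^{-a}e^{-2\lambda_k\chi/\beta_k}=\big(1+O(1/T)\big)F(\chi)=F(X)\big[1+(\zeta+o(1))\omega\big].
$$

Similarly, $K_t\le\sum_k\lambda_k^2e^{-2\lambda_k\chi_{t+1}/\beta_k}$. This bound is $O((1+\chi_{t+1})^{-2\rho})$ everywhere, and it is asymptotic to $K(\chi_{t+1})$ as $\chi_{t+1}\to\infty$. By (17),

$$
\eta_tL_t\le\eta_c\kappa\,u_t\,\frac{u_t+\beta_1}{u_t+1}.
$$

The last fraction is bounded, and it tends to one wherever $\chi_{t+1}/X$ is bounded away from zero. Since $y^{-\rho}$ is integrable at zero, (16) gives

$$
\frac1m\sum_t\eta_t^2L_tK_t\le(1+o(1))\frac{2b\eta_c\kappa}{m\omega}XK(X)\int_0^1y^{-\rho}\,dy=(1+\epsilon+o(1))\,\zeta F(X)\,\omega .
$$

Adding the two terms and letting $\epsilon\downarrow0$ proves the upper bound in (2).

### D.2 Lower bound for all schedules

Take an optimal schedule, which is efficient by Theorem 1. Define

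$$
D=1-\frac\chi X+\frac{\max(\Psi_T,0)}{\gamma T}.
$$

By Lemma 5, $D=1-\chi/X+o(\omega)$.

Fix $\epsilon\in(0,\frac12)$. Put $x_t=\eta_t/\eta_c$, and call step $t$ *regular* if $|x_t-1|\le\epsilon$. On regular steps, $J(x_t)\ge(1-\epsilon)^2$. On the other steps, Lemma 6 bounds the entropy increment below by $\gamma(x_t-1)+\kappa_\epsilon(1+x_t)$, for some $\kappa_\epsilon>0$. Summing over all steps gives

$$
(1-\epsilon)^2\sum_{\rm regular}\frac{\sigma^2}{L_t}+\kappa_\epsilon\sum_{\rm other}(1+x_t)\le\gamma TD.\tag{18}
$$

In particular, $D>0$. By (10) and convexity of $F$,

$$
B\ge F(X)\big[1+(\zeta+o(1))D-o(\omega)\big].\tag{19}
$$

Comparison with the upper bound gives $D=O(\omega)$. By (18), the steps that are not regular have number $o(T)$ and total rate $o(T)$.

By Lemma 1 and $V=o(T^2)$, we have $K_t\ge(1-o(1))K(\chi_{t+1})$ uniformly wherever $\chi_{t+1}/X$ is bounded away from zero. Therefore

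$$
\sum_{\rm regular}\eta_t\sqrt{K_t}\ge(1-o(1))\int_0^X\sqrt{K(u)}\,du=(2b-o(1))\,X\sqrt{K(X)}.
$$

Cauchy–Schwarz, (18) and (16) now give

$$
\frac1m\sum_t\eta_t^2L_tK_t\ge\frac{\big(\sum_{\rm regular}\eta_t\sqrt{K_t}\big)^2}{m\sum_{\rm regular}1/L_t}\ge\big((1-\epsilon)^2-o(1)\big)\frac{\zeta F(X)\,\omega^2}{D}.
$$

Add (19), use $D+(1-\epsilon)^2\omega^2/D\ge2(1-\epsilon)\omega$, and let $\epsilon\downarrow0$. This proves (2). Theorem 1 then gives $\eta_\dagger=\eta_c$.

Finally, (18) holds for every $\epsilon$, so $\frac1T\sum_t|x_t-1|\to0$. It also gives $\sum_{\rm regular}1/L_t=O(\omega T)$. By Markov's inequality, $L_t=\Omega(1/\omega)$ on at least half of the steps. ∎

## Appendix E. Cyclic schedules

### E.1 Proof of Theorem 3: construction of the cycle

Let $Y\ge4$, $\epsilon\in(0,1)$ and $\Gamma>0$ be parameters to be chosen. Start from $c=0$ with $\sigma=1$, and take one step of size

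$$
H=\sqrt{\epsilon/r}\;Y^\rho .
$$

The state becomes $c_k=H^2\lambda_k/m$. Restart the clock at this state, and use the rates $\eta_t=\eta_c/(1+\delta_t)$, where

$$
\delta_t=\frac{\Gamma Y}{\big[(1+\tau_t)(1+Y-\tau_t)\big]^\rho}.
$$

Stop at the first time $P$ with $\tau_P>Y-2$. Then $\tau_P\le Y$. Because these rates are below 2, comparison with a Beta integral gives, for any $U\ge\tau_t$,

$$
\sum_{s<t}\eta_s\big[(1+\tau_s)(1+U-\tau_s)\big]^{-\rho}\lesssim(1+U)^{1-2\rho}.\tag{20}
$$

**Stability.** Define

$$
\phi_t=\epsilon Y^{2\rho-1}\Big(\frac{1+Y-\tau_t}{1+\tau_t}\Big)^\rho,\qquad Z_t=\frac{Y}{1+\tau_t}\ge\frac12 ,
$$

so that $\delta_t\phi_t=\Gamma\epsilon Z_t^{2\rho}$. We show by induction that $L_t\le(1+\delta_t)\phi_t$ for $t\le P$.

Assume this holds before time $t$. Since $\beta_k\ge1$, Lemma 4 applies with $\phi_{s,k}=\phi_s$. By (6),

$$
I_t\lesssim rH^2(1+\tau_t)^{-2\rho}=\epsilon Z_t^{2\rho}.
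$$

Subadditivity of $y\mapsto y^\rho$ gives

$$
0\le\phi_s-\phi_t\le\epsilon Y^{2\rho-1}\Big(\frac{(Y+2)(\tau_t-\tau_s)}{(1+\tau_s)(1+\tau_t)}\Big)^\rho .
$$

Using (20) with $U=\tau_t$, we get $R_t\lesssim\epsilon Z_t^{3\rho-1}\lesssim\epsilon Z_t^{2\rho}$. Hence

$$
\mathcal E_t\le\phi_t+C_1\epsilon Z_t^{2\rho},\tag{21}
$$

where $C_1$ depends only on $(b,m)$. Since $1\le4Z_t^{2\rho}$, the choice $\Gamma=C_1+4/\epsilon$ closes the induction.

At $t=P$, (21) gives $\mathcal E_P\lesssim\epsilon$. Fix $\epsilon$, depending only on $(b,m)$, so that $\mathcal E_P\le\epsilon_*$. By Lemma 2, these $P+1$ steps form a stable cycle.

**Mean rate.** By (20) with $U=Y$, and since $2-2\rho=1/b$,

$$
\eta_c(P+1)=\tau_P+\eta_c+\sum_{t<P}\eta_t\delta_t\le\tau_P+C_2Y^{1/b},
$$

where $C_2$ depends only on $(b,m)$. The total rate of the cycle is $\tau_P+H$, and

$$
H/Y^{1/b}=\sqrt{\epsilon/r}\;Y^{(2b-3)/(2b)}.
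$$

Since $b>3/2$, we can choose $Y\asymp r^{b/(2b-3)}$ so that $H\ge2C_2Y^{1/b}$. Then

$$
\frac{\eta_\dagger}{\eta_c}-1\ge\frac{\tau_P+H}{\eta_c(P+1)}-1\gtrsim Y^{1/b-1}\asymp r^{-\frac{b-1}{2b-3}}.
$$

### E.2 Proof of Theorem 3: the matching bound

For $r\le r_0$, the upper bound follows from $\eta_\dagger\lesssim1$ and (5).

For $r\ge r_0$, put $H=h_0r^{1/(2b-3)}$. Choose $r_0$ large enough that Lemmas 3 and 6 apply and $H\ge x_0\eta_c$. Steps below $H$ satisfy (4), and the other steps do not decrease $\Psi$. By Lemma 5, every efficient sequence satisfies

$$
\sum_{t:\,\eta_t<H}\eta_t\le\eta_cT+o(T).
$$

Together with (10), this proves the last assertion of Theorem 3.

For large $T$, an optimal schedule is a stable cycle. By Lemma 3, its remaining steps satisfy

$$
\sum_{t:\,\eta_t\ge H}\eta_t\lesssim\chi H(rH^2)^{-1/(2\rho)}\asymp\chi\,r^{-\frac{b-1}{2b-3}}.
$$

Add the two bounds and use $\chi/T\to\eta_\dagger$ to get

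$$
\eta_\dagger-\eta_c\lesssim\eta_\dagger\,r^{-(b-1)/(2b-3)}.
$$

Increasing $r_0$ if necessary gives $\eta_\dagger\le2\eta_c$, and the upper bound follows. ∎

### E.3 Proof of Proposition 4

Take one step of size $H=2^b/12$, followed by $N=\lceil\log_{3/2}(15H^2)\rceil$ steps of size $1/3$. Repeat this cycle from zero with $\sigma=1$.

Write $e$ for the error in mode 1, and put $\ell=L-e$. We show by induction on time that $\ell\le2$ always, and that $e\le1$ at the start of each period.

The long step sends $e$ to at most $3H^2e+H^2\ell\le5H^2$. A short step sends $e$ to at most $\frac23e+\frac19\ell$. After $j$ short steps,

$$
e\le5H^2(2/3)^j+2/3,
$$

which is at most one for $j=N$. Since $N\le8H^2$, the sum of $\eta_t^2L_t$ over a period is at most

$$
3H^2+\tfrac19\big(15H^2+\tfrac83N\big)\le8H^2.
$$

For $k\ge2$, every factor $q_k$ is at most one, and $q_k(H)\le1-H\lambda_k$. Hence

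$$
c_{t,k}\le8H^2\lambda_k\sum_{j\ge0}(1-H\lambda_k)^j=8H.
$$

For $b\ge5$ we have $\sum_{k\ge2}k^{-b}\le\frac32\,2^{-b}$. Thus $\ell\le1+12H\,2^{-b}=2$, which closes the induction.

The cycle is therefore stable. Its mean rate is at least $H/(N+1)$, and $N$ is at most an absolute constant times $b$. ∎
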